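# Minimax Regret of Bandits with Analytic Neural Network Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of an unknown neural network over the unit ball of $\mathbb R^d$ from $T$ noisy evaluations. The network has bounded weights, analytic activations and a fixed number of hidden units. Sharp rates are known for a single unit and for certain homogeneous polynomials. To our knowledge, no uniform regret bound of the form $\mathrm{poly}(d)\sqrt T$ is known even for two sigmoid units. We determine the minimax regret for every fixed architecture, up to logarithmic factors. It is governed by one integer $p$, which measures how flat the network can be along a line. For $p\ge2$ and $T\ge \mathrm{poly}(d)$, the minimax regret is $\tilde\Theta(d^{p/2}\sqrt T)$. For example, it is $\tilde\Theta(d^{3/2}\sqrt T)$ for two sigmoid units and $\tilde\Theta(d^k\sqrt T)$ for $k$ cosine units. The upper bound holds at every horizon and needs no identifiability, separation or concavity condition.

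## 1 Introduction

Our goal is to solve
$$\max_{x\in\mathbb R^d,\ \|x\|\le1} f(x),$$
where $f$ is a neural network with known architecture and unknown weights. Its first layer has $k$ units, and $d$ may be much larger than $k$. This is a basic model of a response that depends nonlinearly on a few unknown combinations of many design variables.

In round $t$ the learner picks $x_t$ in the ball and sees
$$y_t=f(x_t)+\xi_t,$$
where $\xi_t$ is centered and $1$-sub-Gaussian given the past. With $f^*=\max f$, performance is measured by the cumulative regret
$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big).$$

One sigmoid unit is a generalized linear model, and its regret is $\tilde O(d\sqrt T)$ (Filippi et al., 2010). One ReLU unit with a bias already requires exponentially many queries (Dong et al., 2021). Several smooth units lie between these cases. Approximating the network by a polynomial reduces the problem to a linear bandit, but one with $d^{O(\log T)}$ features. This leaves open whether a polynomial dependence on $d$ is possible, and if so, with which exponent.

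One could first estimate the span of the first-layer weights and then optimize inside it. This meets two obstacles. Units can nearly cancel, so an important direction may be almost invisible from random points. Also, exploring the whole ball costs constant regret per query, which leads to $T^{2/3}$ regret.

**FIBER Algorithm.** A fitted network depends on at most $k$ directions. Its near-optimal set is therefore a union of parallel slices of the ball, which we call *fibers*. Each fiber is itself a ball, and exploring it is cheap.

> **The FIBER framework.** Repeat, halving the target accuracy each time:
> - Phase I: Search a few near-optimal fibers for directions along which $f$ varies.
> - Phase II: Refit the network in a subspace of dimension at most $2k$.

**Contributions.**

1. We attach to each analytic architecture a finite *flatness order* $p$, which does not depend on $d$.
2. We prove that FIBER has regret $\tilde O(d^{\max\{p,2\}/2}\sqrt T)$, uniformly over all weights and horizons.
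3. We prove a matching lower bound for every architecture with $p\ge2$, and compute or bound $p$ for standard activations.
4. We show that no such polynomial bound holds for all analytic architectures on arbitrary subsets of the ball.

**Technical novelties.**

1. We test derivative tensors one order at a time, so a small linear effect cannot mask a larger effect of high order. Orders up to $p$ suffice, provided that the base point moves within the directions already found.
2. We interpolate between fibers. Polylogarithmically many fibers control the whole near-optimal set, however thin or curved it is.

## 2 Related Work

The closest work is Huang et al. (2021). They obtain the rate $\sqrt{d^pT}$ for homogeneous degree-$p$ polynomials with orthogonal low-rank structure, using a noisy power method (see also Hardt and Price, 2014). Our flatness test is a variant of that method, and our lower bound uses the same type of planted instance. Lattimore and Hao (2021) prove the rate $d\sqrt T$ for phase retrieval. Rajaraman et al. (2024) study the burn-in cost of general ridge functions. Recent results for unknown links (Dey et al., 2026; Liu et al., 2026) also concern a single index.

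Regret bounds for general classes are often stated through the eluder dimension (Russo and Van Roy, 2013). It is nearly linear in $d$ for generalized linear models and exponential for ReLU (Li et al., 2022; Dong et al., 2021). Because of this hardness, Dong et al. (2021) aim only for local maxima. Tangent kernel analyses (Zhou et al., 2020) pay for the effective dimension of a kernel. Subspace identification methods (Djolonga et al., 2013; Tyagi et al., 2016) need a well-conditioned gradient covariance and have regret of larger order than $\sqrt T$.

Several of our tools come from elsewhere. The flatness order is a version of the Bautin index, whose link to Bernstein inequalities is classical (Françoise and Yomdin, 1997). Chen and Meka (2020) learn low-rank polynomials by finding one direction at a time, and Fornasier et al. (2012) recover index spaces from gradients. Our log-determinant potential is the one used for linear bandits (Abbasi-Yadkori et al., 2011). Estimating each action to an accuracy proportional to its gap is familiar from contextual bandits (Agarwal et al., 2014).

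## 3 Preliminaries

### 3.1 Notations

We write $B^n$ for the closed unit ball of $\mathbb R^n$. For a subspace $V$, $B(V)$ is its unit ball and $P_V$ is the orthogonal projection onto it. The derivative $\nabla^iF(x)$ is an $i$-linear form, and the norm of a form is its maximum over unit vectors. We write $\partial_vF=\langle\nabla F,v\rangle$, and $\|F\|_\infty$ is the maximum of $|F|$ on the unit ball.

Constants $c,C>0$ depend only on the architecture and may change between occurrences. Put $L=\log(dT)$. The symbol $\tilde O$ hides a factor $C(1+L)^C$.

### 3.2 Assumptions

**Assumption 3.1 (Analytic architecture).** The learner knows a function $G(\theta,u)$ that is real-analytic on a neighborhood of $[-1,1]^{d_\theta}\times[-1,1]^k$, with $|G|\le1$ on this cube.

**Assumption 3.2 (Realizability).** The objective belongs to
$$\mathcal F_d=\Big\{x\mapsto a\,G(\theta,b+Wx)\ :\ |a|\le1,\ \theta\in[-1,1]^{d_\theta},\ |b_l|+\|w_l\|\le1\text{ for all }l\le k\Big\},$$
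where $w_1,\dots,w_k$ are the rows of $W\in\mathbb R^{k\times d}$.

Here $u$ holds the first-layer preactivations and $\theta$ holds all later weights. Other weight bounds can be absorbed into $G$. The model covers networks of any fixed depth built from sigmoid, tanh, softplus, GELU, cosine or softmax layers.

The constraint on $(b,W)$ says exactly that $b+Wx\in[-1,1]^k$ on the ball. Hence the classes are *affinely closed*: composing a member of $\mathcal F_n$ with an affine map $B^{n'}\to B^n$ gives a member of $\mathcal F_{n'}$.

**Definition 3.3 (Flatness order).** The flatness order is the least integer $p\ge1$ for which there is a constant $C$ with
$$\max_{|t|\le1}|h(t)-h(0)|\le C\max_{1\le i\le p}|h^{(i)}(0)|\qquad\text{for all }h\in\mathcal F_1. \tag{1}$$

The proof of Lemma A.1 shows that $p$ is always finite.

**Additional notations.** Let $\bar p=\max\{p,2\}$ and $\tau=(dT)^{-(p+10)}$. Since $R_T\le2T$, we may assume in the upper bound that $dT$ exceeds any given constant. We therefore take $L\ge4$ and assume that each polylogarithmic factor below is at most $dT$. "With high probability" (w.h.p.) means with failure probability $\tilde O(d\tau)$, conditionally on the past.

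## 4 Main Results

### 4.1 Algorithm

Every compact set in a space of dimension at most $2k$ has $\tilde O(1)$ interpolation points that control low-degree polynomials on it. We call them its *nodes* (Lemma A.3). The parameters $\Lambda$ and $N_1$ below are polylogarithmic and are fixed in the proofs. The algorithm halts after $T$ queries.

**Algorithm 1: FIBER**

Set $\hat f=0$, $V_0=\{0\}$, $\varepsilon=4$ and $\varepsilon_*=\sqrt{d^{\bar p}/T}$. While $\varepsilon>\varepsilon_*$, run the following epoch.

*Phase I (find directions)*

1. For $\Delta\in\{\varepsilon,2\varepsilon,\dots,4\}$, let $A_\Delta=\{x\in B^d:\max\hat f-\hat f(x)\le\Delta\}$ and $\eta_\Delta=\Delta/\Lambda$.
2. For each $\Delta$, take the nodes $(z_j,\rho_j)$ of $\{(z,\sqrt{1-\|z\|^2}):z\in A_\Delta\cap V_0\}$. Run SKETCH with accuracy $\eta_\Delta$ on each function $v\mapsto f(z_j+\rho_jv)$, $v\in B(V_0^\perp)$. Divide the returned vectors by $\eta_\Delta$.
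3. Let $V_1\subseteq V_0^\perp$ be a subspace of dimension at most $k$ that minimizes the sum of squared distances to all these vectors. Put $V_+=V_0\oplus V_1$.

*Phase II (refit)*

4. For each $\Delta$, estimate $f$ within $\eta_\Delta$ at the nodes of $A_\Delta\cap V_+$.
5. Replace $\hat f$ by a member of $\mathcal F_d$ whose rows lie in $V_+$ and which is within $2\eta_\Delta$ of each of these estimates, if one exists. Let $V_0$ be the row space of $\hat f$, and halve $\varepsilon$.

After the last epoch, play a maximizer of $\hat f$.

The routine SKETCH works on a single ball. It calls a procedure TEST, which either declares a derivative tensor small or finds unit vectors on which it is large (Lemma 5.1).

**Algorithm 2: SKETCH$(F,\eta)$**

1. Set $V=\{0\}$.
2. Draw $\zeta_1,\dots,\zeta_{N_1}$ independently and uniformly from $\frac12B(V)$.
3. If $V^\perp\ne\{0\}$, run TEST at level $\eta$ on the restriction of $\nabla^iF(\zeta_j)$ to $V^\perp$, for all $j$ and all $1\le i\le p$. If some call returns vectors, add the first of them to $V$ and go to Step 2.
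4. Return estimates $g_j$ of the gradients $\nabla F(\zeta_j)$, each with Euclidean error at most $\eta$.

### 4.2 Regret Upper Bound

**Theorem 4.1 (Regret of FIBER).** Under Assumptions 3.1 and 3.2, for all $d,T\ge1$,
$$\sup_{f\in\mathcal F_d}\mathbb E[R_T]=\tilde O\big(d^{\max\{p,2\}/2}\sqrt T\big).$$

**Remark 4.2 (Uniformity).** The bound has no burn-in term and does not depend on the true weights. Units may coincide, vanish or nearly cancel, and the maximizers may form a manifold.

**Remark 4.3 (Computation).** Apart from linear algebra, FIBER only searches over sets whose dimension is independent of $d$ and $T$. These searches can use grids of mesh $\tau^2$. Each point of $A_\Delta$ is then within $O(\tau)$ of a grid fiber, and each candidate network is within $O(\tau)$ of a grid network. Such errors are negligible against $\eta_\Delta$. For a fixed architecture, $\mathrm{poly}(d,T)$ arithmetic operations and evaluations of $G$ therefore suffice.

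### 4.3 Regret Lower Bound

**Theorem 4.4 (Matching lower bound).** Suppose that $p\ge2$ and the noise is standard Gaussian. For $d\ge C$ and $T\ge d^C$, every algorithm satisfies
$$\sup_{f\in\mathcal F_d}\mathbb E[R_T]\ge c\,d^{p/2}\sqrt T.$$
Call $p$ *attained* if $h-h(0)$ vanishes to order exactly $p$ at zero for some $h\in\mathcal F_1$. In that case the lower bound $c\min\{T,d^{p/2}\sqrt T\}$ holds for $d\ge C$ and every $T$.

**Proposition 4.5 (Standard architectures).** In the first four rows below, $G(\theta,u)$ is proportional to $\sum_{l\le k}\theta_l\,\sigma(Ru_l)$ for a fixed $R>0$. In the last row, $\theta$ lists the coefficients of the polynomial. Every exact value of $p$ is attained.

| Model | Flatness order | Minimax regret for $T\ge\mathrm{poly}(d)$ |
|---|---|---|
| Two sigmoid or tanh units | $3$ | $\tilde\Theta(d^{3/2}\sqrt T)$ |
| $k\ge3$ sigmoid or tanh units | $2k-1\le p\le2^k-1$ | $\tilde\Theta(d^{p/2}\sqrt T)$ |
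| $k\ge2$ exponential units | $k$ | $\tilde\Theta(d^{k/2}\sqrt T)$ |
| $k\ge1$ cosine units | $2k$ | $\tilde\Theta(d^{k}\sqrt T)$ |
| All polynomials of degree at most $q$ in $k$ linear forms, $q\ge2$ | $q$ | $\tilde\Theta(d^{q/2}\sqrt T)$ |

The next result shows that some condition on the action set is necessary.

**Proposition 4.6 (Arbitrary action sets).** There is an architecture with $k=2$ that has the following property. For every $j\ge2$ and infinitely many $d$, some finite action set in $B^d$ has minimax regret at least $c_jd^{j/2}\sqrt T$ for all $T\ge C_jd^{j}$.

## 5 Proof Overview

The upper bound rests on three lemmas, concerning one tensor, one ball and one epoch. We state them here and deduce Theorem 4.1. Appendix A contains the analytic tools, and Appendix B contains the remaining proofs.

### 5.1 Flatness Test Guarantee

**Lemma 5.1 (Flatness test).** There is $\Lambda_1=\tilde O(1)$ with the following property. Let $F\in\mathcal F_{d'}$ with $d'\le d$, let $\|\zeta\|\le\frac12$, $1\le i\le p$ and $\eta\in[(dT)^{-2},1]$. Let $Q$ be the restriction of $\nabla^iF(\zeta)$ to a given subspace. With $\tilde O(d^{\bar p}/\eta^2)$ queries to $F$, TEST w.h.p. does one of the following:

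- It reports "flat", and $\|Q\|<\eta$.
- It returns unit vectors with $Q(v_1,\dots,v_i)\ge\max\{\eta,\|Q\|\}/\Lambda_1$.

The test maximizes $Q$ one argument at a time, over random subspaces of doubling dimension. A larger subspace has more coordinates to estimate, but it also carries a stronger signal.

### 5.2 Validity of the Sketch

**Lemma 5.2 (Gradient sketch).** There is $\Lambda_2=\tilde O(1)$ with the following property. Let $F\in\mathcal F_{d'}$ with $d'\le d$, and let $\eta\in[(dT)^{-2},1]$. W.h.p., SKETCH uses $\tilde O(d^{\bar p}/\eta^2)$ queries and its output satisfies:

(a) Each $g_j$ is within $\eta$ of the row space of $F$.

(b) For every unit vector $v$, $\ \|\partial_vF\|_\infty\le\Lambda_2\big(\eta+\max_j|\langle g_j,v\rangle|\big)$.

Each vector added to $V$ lowers a log-determinant, so $\dim V$ stays polylogarithmic. In such a small dimension, random base points detect any remaining variation.

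### 5.3 Regret Analysis

**Lemma 5.3 (One epoch).** For a suitable $\Lambda=\tilde O(1)$, the following holds w.h.p. in each epoch. The queries made for level $\Delta$ lie in $A_\Delta$ and number $\tilde O(d^{\bar p}/\Delta^2)$. The new model satisfies $|\hat f_{\rm new}-f|\le\Delta/10$ on $A_\Delta$ for every level $\Delta$.

*Proof of Theorem 4.1.* There are $O(L)$ epochs, so Lemma 5.3 holds in all of them with probability at least $1-1/T$. Failure adds at most $2$ to the expected regret.

Let $\Gamma=f^*-f$ and $\hat\Gamma=\max\hat f-\hat f$. We show by induction that the current pair $(\hat f,\varepsilon)$ satisfies
$$|\hat f(x)-f(x)|\le\tfrac14\big(\varepsilon+\Gamma(x)\big)\qquad\text{for all }x\in B^d. \tag{2}$$
Initially this holds because $|f|\le1$. It implies $|\max\hat f-f^*|\le\varepsilon/4$, and hence
$$\tfrac34\Gamma-\tfrac\varepsilon2\le\hat\Gamma\le\tfrac54\Gamma+\tfrac\varepsilon2. \tag{3}$$
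Given $x$, let $\Delta$ be the smallest level with $x\in A_\Delta$. It exists because $A_4=B^d$. Then $\Delta\le\max\{\varepsilon,2\hat\Gamma(x)\}\le\varepsilon+\frac52\Gamma(x)$. Lemma 5.3 gives
$$|\hat f_{\rm new}(x)-f(x)|\le\tfrac{\varepsilon}{10}+\tfrac14\Gamma(x),$$
which proves (2) for $\varepsilon/2$.

By (3), every point of $A_\Delta$ has gap at most $2\Delta$. All epochs together therefore cost
$$\sum_{\varepsilon>\varepsilon_*}\ \sum_{\Delta\ge\varepsilon}2\Delta\cdot\tilde O(d^{\bar p}/\Delta^2)=\tilde O(d^{\bar p}/\varepsilon_*).$$
Again by (3), the final maximizer has gap at most $\varepsilon_*$, so playing it costs at most $\varepsilon_*T$. Substituting $\varepsilon_*$ finishes the proof. ∎

## 6 Conclusion

On the ball, a fixed analytic network can be optimized with regret $\mathrm{poly}(d)\sqrt T$, up to logarithms. The optimal power of $d$ is determined by the behavior of the architecture on a line.

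Three questions remain. Our constants and the power of the logarithm depend on the architecture through a compactness argument and are not explicit. For three or more sigmoid units, we have bounded $p$ but have not evaluated it. Finally, Proposition 4.6 uses an artificial activation, so it does not decide the case of sigmoid networks on arbitrary action sets.

## A Auxiliary Technical Lemmas

Let $\mathcal H$ consist of all functions, on a unit ball of any dimension, of one of the forms
$$H(x)=aG(\theta,b+Wx)-aG(\theta,b)\qquad\text{or}\qquad H(x)=\langle \mu,\nabla_uG(\theta,b+Wx)\rangle .$$
Here $\mu\in[-1,1]^k$ and the other parameters are as in Assumption 3.2. For $F\in\mathcal F_n$, the class contains $F-F(0)$ and every $\partial_vF$ with $\|v\|\le1$. Functions of the second form are affinely closed.

**Lemma A.1 (Uniform analytic inequalities).** There is an integer $N\ge1$ such that every $H\in\mathcal H$ on $B^n$ satisfies:

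(i) $\|\nabla^jH(x)\|\le C_j\|H\|_\infty$ for all $x\in B^n$ and $j\ge1$.

(ii) $\max_{rB^n}|H|\ge c\,r^N\|H\|_\infty$ for $0<r\le1$.

(iii) If $\zeta$ is uniform on $B^n$ or on $\frac12B^n$, then $\Pr\big(|H(\zeta)|\ge\kappa_n\|H\|_\infty\big)\ge\kappa_n$, where $\kappa_n=cn^{-C}$.

*Proof.* We use two standard facts. The ring of real-analytic germs at a point is a Noetherian local ring. In such a ring, with maximal ideal $\mathfrak m$, every ideal satisfies $I=\bigcap_s(I+\mathfrak m^s)$ by Krull's intersection theorem.

Since $H$ depends on at most $k$ directions, we may rotate and take $n=k$ in (i) and (ii). Each of the two forms is then a function $H(\omega,x)$ that is analytic near $\Omega\times B^k$, for a compact parameter set $\Omega$.

Fix $\omega_0\in\Omega$. Let $I$ be the ideal of germs at $\omega_0$ generated by all coefficients $a_\alpha(\omega)=\partial_x^\alpha H(\omega,0)$. Finitely many of them generate $I$.

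For each $s$, the class of $H(\cdot,x)$ modulo $I+\mathfrak m^s$ is an analytic function of $x$ with values in a finite-dimensional space. All its derivatives vanish at $0$, so it vanishes on a neighborhood of $B^k$. Thus, for any $x_0\in B^k$, every coefficient $\partial_x^\alpha H(\cdot,x_0)$ lies in $I+\mathfrak m^s$ for all $s$. Krull's theorem in the ring of germs at $(\omega_0,x_0)$ now gives a finite expansion
$$H(\omega,x)=\sum_\alpha a_\alpha(\omega)U_\alpha(\omega,x)$$
near that point, with analytic $U_\alpha$.

Cover $\Omega\times B^k$ by finitely many relatively compact neighborhoods of this kind, and differentiate in $x$. For some $N\ge1$ we get
$$\max_x\|\nabla^jH(x)\|\le C_jJ\quad(j\ge0),\qquad\text{where } J=\max_{0\le i\le N}\|\nabla^iH(0)\|. \tag{4}$$
Applied to $h-h(0)$, this shows that $p\le N$.

By equivalence of norms, the degree-$N$ Taylor polynomial of $H$ has maximum modulus at least $cr^NJ$ on $rB^k$. By (4), the remainder is at most $Cr^{N+1}J$. Hence $\max_{rB^k}|H|\ge cr^NJ$ for small $r$, and by monotonicity for all $r\le1$ after decreasing $c$. Together with (4), this proves (i) and (ii).

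For (iii), let $H$ depend on the first $k'=\min\{k,n\}$ coordinates, and put $r=1/(2\sqrt n)$. By (ii) and the Lipschitz bound in (i), $|H|\ge cr^N\|H\|_\infty$ on some ball of radius $cr^N$ inside $rB^{k'}$. If $\zeta$ is uniform on $B^n$, these coordinates have density proportional to $(1-\|u\|^2)^{(n-k')/2}$. This density is maximal at zero and is at least half its maximum on $rB^{k'}$, so it is at least $c$ there. The event therefore has probability at least $cr^{Nk}$. For $\frac12B^n$, apply this to $H(\cdot/2)\in\mathcal H$ and use (ii). ∎

**Lemma A.2 (Polynomial approximation).** There is $D=O(L)$ such that each $F\in\mathcal F_n$ has a polynomial $\Pi$ of degree at most $D$ with $\|\nabla^j(F-\Pi)\|\le\tau$ on $B^n$ for $0\le j\le p$.

*Proof.* By compactness, the functions $G(\theta,\cdot)$ extend holomorphically, with a common bound, to a fixed product of Bernstein ellipses. Their Chebyshev coefficients therefore decay geometrically. Derivatives of fixed order of Chebyshev polynomials grow only polynomially in the degree. Truncate the series at degree $O(\log(1/\tau))$ and substitute $u=b+Wx$. ∎

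**Lemma A.3 (Nodes).** Let $M=(D+1)^{2k}$. Every nonempty compact set $S$ in a space of dimension at most $2k$ contains at most $M$ points $s_j$ with the following property. If $\varphi$ is within $2\tau$ on $S$ of a polynomial of degree at most $D$, then
$$\sup_S|\varphi|\le2M\max_j|\varphi(s_j)|+6M\tau.$$

*Proof.* Map each point to its vector of monomials of degree at most $D$. Choose a $2$-approximate barycentric spanner of the image (Awerbuch and Kleinberg, 2008). This is a basis, drawn from the image, in which every image vector has coefficients in $[-2,2]$. A basis of maximum volume is one, by Cramer's rule. Then $\sup_S|\Pi|\le2M\max_j|\Pi(s_j)|$ for every such polynomial $\Pi$. Add the approximation errors. ∎

**Lemma A.4 (Derivative queries).** Let $F\in\mathcal F_n$, $\|\zeta\|\le\frac12$, $1\le i\le p$ and $\gamma\in[(dT)^{-(p+5)},1]$. For unit vectors $v_1,\dots,v_i$, one can estimate $\nabla^iF(\zeta)[v_1,\dots,v_i]$ within $\gamma$ from $\tilde O(\gamma^{-2})$ queries in $B^n$, with failure probability at most $\tau$.

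*Proof.* By polarization, the target is a fixed linear combination of $2^i$ numbers $h^{(i)}(0)$, where $h(t)=F(\zeta+tv)$ and $v=\frac1{2i}\sum_l\pm v_l$. Estimate $h$ within $\gamma'$ at the $D+1$ Chebyshev points of $[-1,1]$, averaging $O(L/\gamma'^2)$ queries at each. Then differentiate the interpolating polynomial.

Compare the interpolant with the polynomial of Lemma A.2. The Lebesgue constant is $O(D)$, and by Markov's inequality $i$ derivatives cost a factor of at most $D^{2i}$. The error is therefore at most $CD^{2i+1}(\gamma'+\tau)$. Take $\gamma'=c\gamma/D^{2i+1}$. ∎

**Lemma A.5 (Random projections).** Let $U\subseteq\mathbb R^n$ have dimension at most $k$, let $E$ be a uniformly random $m$-dimensional subspace, and let $\delta\in(0,1)$. With probability at least $1-2\cdot9^ke^{-c\delta^2m}$,
$$(1-\delta)\sqrt{m/n}\,\|u\|\le\|P_Eu\|\le(1+\delta)\sqrt{m/n}\,\|u\|\qquad\text{for all }u\in U.$$

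This is Lemma 5.3.2 of Vershynin (2018), applied on a $\frac14$-net of the unit sphere of $U$.

## B Missing Proofs

### B.1 Flatness Test Guarantee

*Proof of Lemma 5.1.* Identify the given subspace with $\mathbb R^n$. The form $Q$ depends on each argument only through its projection onto a subspace $U$ of dimension at most $k$.

Let $m_*=\lceil CL^3\rceil$, $m_j=\min\{n,2^jm_*\}$ and $t_j=\sqrt{m_j/n}$. Let $J\le2L$ be the first index with $m_J=n$. Draw a uniformly random orthonormal basis. Let $E_j$ be the span of its first $m_j$ vectors, and put $P_j=P_{E_j}$ and $\delta=1/L$. By Lemma A.5, w.h.p.
$$(1-\delta)t_j\|u\|\le\|P_ju\|\le(1+\delta)t_j\|u\|\qquad(u\in U,\ 0\le j\le J). \tag{5}$$
Set
$$\beta=\tfrac14(4m_*)^{-p/2},\qquad\beta'=16^{-2p}\beta,\qquad\lambda=\frac{\beta'}{4pL}.$$

All estimates below use Lemma A.4. There are $\tilde O(d)$ of them, and their accuracies lie in the permitted range, so w.h.p. all succeed. In Steps 1 and 2 we analyze the case $\|Q\|\ge\eta$.

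**Step 1: Initialization.** Estimate $Q$ within $\beta t_0^i\eta$ on every $i$-tuple of basis vectors of $E_0$. Let $(v_1,\dots,v_i)$ be the tuple with the largest absolute estimate, with a sign flipped if needed to make the estimate nonnegative.

Fixing all arguments of $Q$ but one gives a functional $\langle g,\cdot\rangle$ with $g\in U$. Start from a maximizer of $Q$, and replace its arguments one at a time by the corresponding $P_0g/\|P_0g\|$. By (5), this produces unit vectors in $E_0$ with value at least $(1-\delta)^it_0^i\|Q\|$. Each has $\ell_1$ norm at most $\sqrt{m_*}$ in the basis. So some basis tuple has absolute value at least $4\beta t_0^i\|Q\|$, and the selected tuple has value at least $2\beta t_0^i\|Q\|$.

**Step 2: Doubling.** For $j=1,\dots,J$, move the arguments one at a time from level $j-1$ to level $j$, as follows. Let $\pi$ be the product of the numbers $t_{j'}$ over the current levels $j'$ of the $i$ arguments, and let $\nu=Q(v_1,\dots,v_i)/\pi$. Let $g\in U$ represent $Q$ in the argument $v_l$ being moved, and put $\pi'=\pi t_j/t_{j-1}$.

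Estimate each of the $m_j$ coordinates of $P_jg$ within $\lambda\eta\pi'/\sqrt{m_j}$. Replace $v_l$ by the normalized estimate, or by any unit vector of $E_j$ if the estimate is zero.

The old $v_l$ lies in $E_{j-1}$, so $\nu\pi\le\|P_{j-1}g\|$. By (5), $\|P_jg\|\ge(1-2\delta)\nu\pi'$. The new value of $Q$ is at least $\|P_jg\|-2\lambda\eta\pi'$. Hence
$$\nu_{\rm new}\ge(1-2\delta)\nu-2\lambda\eta.$$
There are at most $2pL$ updates, $(1-2/L)^L\ge1/16$, and $\pi=1$ at the end. Therefore
$$Q(v_1,\dots,v_i)\ge2\beta'\|Q\|-4pL\lambda\eta\ge\beta'\|Q\|.$$

**Step 3: Verification.** Estimate the final value within $\beta'\eta/4$. Report "flat" if the estimate is below $\beta'\eta/2$, and otherwise return the vectors. If $\|Q\|\ge\eta$, the vectors are returned. If $\|Q\|<\eta$ and they are returned, their value is at least $\beta'\eta/4$. Both claims follow with $\Lambda_1=4/\beta'$.

**Query count.** Step 1 uses $\tilde O(n^i/\eta^2)$ queries and Step 3 uses $\tilde O(1/\eta^2)$. An update in Step 2 uses $\tilde O(m_j^2/(\eta\pi')^2)$. Since $\pi'\ge(t_j/\sqrt2)^i$,
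$$\frac{m_j^2}{\pi'^2}\le2^i\,m_j^{2-i}\,n^i\le2^i\,n^{\max\{i,2\}}.\qquad∎$$

### B.2 Validity of the Sketch

*Proof of Lemma 5.2.* Let $W$ be the weight matrix of $F$. We work on the event that the calls to TEST succeed. Step 1 shows that only $\tilde O(1)$ calls enter this union bound.

**Step 1: Few directions are added.** Define
$$\Psi(V)=\log\det\big(I_k+\eta^{-2}WP_{V^\perp}W^\top\big).$$
Then $0\le\Psi\le k\log(1+k/\eta^2)=O(L)$.

Let $s_l$ and $u_l$ be the nonzero singular values and the right singular vectors of $WP_{V^\perp}$. Suppose that TEST returns $v_1,\dots,v_i$ for the form $Q$. The derivatives of $G$ are bounded, so
$$|Q(u_l,v_2,\dots,v_i)|\le\min\{\|Q\|,Cs_l\}.$$
Expand $v_1$ along the $u_l$. Its remaining component does not affect $Q$. Dividing by $\max\{\eta,\|Q\|\}$ and applying Cauchy–Schwarz gives
$$\frac1{\Lambda_1}\le\sum_l|\langle v_1,u_l\rangle|\min\Big\{1,\frac{Cs_l}\eta\Big\}\le C\sqrt\chi,\qquad\text{where }\chi=\sum_l\frac{s_l^2\langle v_1,u_l\rangle^2}{s_l^2+\eta^2}.$$

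Adding $v_1$ to $V$ subtracts $\eta^{-2}(Wv_1)(Wv_1)^\top$ from the matrix in $\Psi$. By the matrix determinant lemma, this multiplies the determinant by $1-\chi$. So $\Psi$ falls by at least $c/\Lambda_1^2$, and at all times
$$\dim V\le K:=\lceil CL\Lambda_1^2\rceil.$$

Let $\kappa=\kappa_K$ be as in Lemma A.1, and set
$$N_1=\big\lceil\kappa^{-1}\big(\log(1/\tau)+k\log(5/\kappa)\big)\big\rceil=\tilde O(1).$$
There are at most $(K+1)pN_1$ tests. Each final gradient costs $\tilde O(d^2/\eta^2)$ queries, by Lemma A.4 with accuracy $\eta/\sqrt d$ per coordinate. This proves the query bound. Claim (a) holds because gradients of $F$ lie in the row space of $W$.

**Step 2: At termination, $F$ is nearly constant along $V^\perp$.** Fix an iteration with $V^\perp\neq\{0\}$ and condition on $V$. Let
$$S=\max\{\|\partial_vF\|_\infty:\ v\in B(V^\perp)\},$$
and let $v$ attain the maximum. By Lemma A.1(ii), $|\partial_vF(x)|\ge cS$ for some $\|x\|\le\frac12$. Put $y=P_{V^\perp}x$.

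The function $z\mapsto\partial_vF(z/2+y)$ on $B(V)$ belongs to $\mathcal H$ and has maximum modulus at least $cS$. By Lemma A.1(iii), with probability at least $1-\tau$ some sampled point $\zeta_j$ satisfies
$$|\partial_vF(\zeta_j+y)|\ge c\kappa S.$$
When $V=\{0\}$, this holds deterministically.

Now consider $\Phi(u)=F(\zeta_j+u/2)-F(\zeta_j)$ on $B(V^\perp)$. It belongs to $\mathcal H$, so Lemma A.1(i) at $u=2y$ gives $\|\Phi\|_\infty\ge c\kappa S$. On the other hand, applying (1) to $t\mapsto F(\zeta_j+tu/2)$ gives
$$\|\Phi\|_\infty\le C\max_{1\le i\le p}\big\|\nabla^iF(\zeta_j)|_{V^\perp}\big\|.$$
If all tests report "flat", it follows that $S\le C\eta/\kappa$. When $V^\perp=\{0\}$, we have $S=0$.

**Step 3: The sampled gradients control all directions.** Again condition on $V$. The restrictions to $B(V)$ of the functions $\partial_vF$, $v\in\mathbb R^{d'}$, form a linear space of dimension at most $k$. Its unit sphere in the maximum norm has a $\kappa/2$-net of size at most $(5/\kappa)^k$. Each net element is a multiple of a member of $\mathcal H$. By Lemma A.1(iii) and a union bound, with probability at least $1-\tau$ each net element has modulus at least $\kappa$ at some $\zeta_j$. In that case,
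$$\max_{B(V)}|\partial_vF|\le\frac2\kappa\max_j|\partial_vF(\zeta_j)|\qquad\text{for all }v. \tag{6}$$

The events in Steps 2 and 3 hold w.h.p. in all iterations, and so in the last one. Take a unit vector $v$ and a point $x$ in the ball, and let $u=P_{V^\perp}x$. Mixed derivatives commute, so Lemma A.1(i) applied to $\partial_uF$ gives
$$|\partial_vF(x)-\partial_vF(P_Vx)|\le\|\partial_v\partial_uF\|_\infty\le CS\le C\eta/\kappa.$$
Combine this with (6) and $\|g_j-\nabla F(\zeta_j)\|\le\eta$. This gives (b) with $\Lambda_2=C/\kappa$. ∎

### B.3 Regret Analysis

*Proof of Lemma 5.3.* We will take $\Lambda\ge4$. Since $\Delta>\varepsilon_*\ge T^{-1/2}$, each $\eta_\Delta$ lies in $[(dT)^{-2},1]$.

Membership of a point of the ball in $A_\Delta$ depends only on its projection onto $V_0$. So all fibers used at level $\Delta$ lie in $A_\Delta$, and $P_{V_+}$ maps $A_\Delta$ into itself. Each fiber function $F_j(v)=f(z_j+\rho_jv)$ is a network of our class, by affine closure. Lemma 5.2 applies to it. Together with the $\tilde O(\eta_\Delta^{-2})$ queries of Phase II, this gives the query bound.

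**Step 1: The sampled fibers.** Let $N_2=\tilde O(1)$ bound the number of vectors collected in the epoch. This bound does not depend on $\Lambda$. Let $U$ be the projection of the row space of $f$ onto $V_0^\perp$. It has dimension at most $k$ and contains the rows of every fiber function.

By Lemma 5.2(a), each rescaled vector is within distance $1$ of $U$. By optimality of $V_1$, each is within $\sqrt{N_2}$ of $V_1$. Lemma 5.2(b), in the direction of $v-P_{V_1}v$, then shows that every fiber sampled at level $\Delta$ satisfies
$$|F_j(v)-F_j(P_{V_1}v)|\le\Lambda_2\big(1+\sqrt{N_2}\big)\eta_\Delta\qquad\text{for all }v\in B(V_0^\perp). \tag{7}$$

**Step 2: All fibers.** Fix $v\in B(V_0^\perp)$ and define
$$\varphi(z,\rho)=f(z+\rho v)-f(z+\rho P_{V_1}v)$$
on the set $\{(z,\sqrt{1-\|z\|^2}):z\in A_\Delta\cap V_0\}$. This set lies in a space of dimension at most $k+1\le2k$. By Lemma A.2, $\varphi$ is within $2\tau$ of a polynomial of degree at most $D$ in $(z,\rho)$. Its values at the nodes are bounded by (7).

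Every $x\in A_\Delta$ has the form $z+\rho v$ for some such $z,\rho,v$, and then $P_{V_+}x=z+\rho P_{V_1}v$. Lemma A.3 gives
$$|f(x)-f(P_{V_+}x)|\le2M\Lambda_2\big(1+\sqrt{N_2}\big)\eta_\Delta+6M\tau\qquad\text{on }A_\Delta. \tag{8}$$

**Step 3: The refit.** The function $f\circ P_{V_+}$ belongs to $\mathcal F_d$, has rows in $V_+$, and equals $f$ on $V_+$. So w.h.p. the refit is feasible and $|\hat f_{\rm new}-f|\le3\eta_\Delta$ at the nodes of $A_\Delta\cap V_+$. By Lemmas A.2 and A.3,
$$|\hat f_{\rm new}-f|\le6M\eta_\Delta+6M\tau\qquad\text{on }A_\Delta\cap V_+. \tag{9}$$
Since $\hat f_{\rm new}=\hat f_{\rm new}\circ P_{V_+}$, the error on $A_\Delta$ is at most the sum of (8) and (9). As $\tau\le\eta_\Delta$, this sum is at most $\Delta/10$ for
$$\Lambda=10M\big(2\Lambda_2(1+\sqrt{N_2})+18\big).\qquad∎$$

### B.4 Lower Bounds and Examples

*Proof of Theorem 4.4.*

**Step 1: A flat profile.** For $\delta\in(0,1]$, define
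$$\phi(\delta)=\max\Big\{|h^{(p)}(0)|:\ h\in\mathcal F_1,\ \max_{1\le i<p}|h^{(i)}(0)|\le\delta\,|h^{(p)}(0)|\Big\}.$$
Inequality (1) holds for $p$ and fails for $p-1$, so $\phi(\delta)>0$.

The function $\phi$ is defined by quantifiers and inequalities between analytic functions on compact cubes. It is therefore globally subanalytic. Such functions have at most polynomial growth (van den Dries, 1986). Applying this to $t\mapsto1/\phi(1/t)$ gives $\phi(\delta)\ge c\delta^C$. If $p$ is attained, then $\phi\ge c$.

Take $h$ achieving $\phi(d^{-p/2})$, and let $s=\|h-h(0)\|_\infty$. By Lemma A.1(i), $\|h^{(p)}\|_\infty\le Cs$. Hence $s\ge c\,\phi(d^{-p/2})$, and Taylor's theorem gives
$$|h(t)-h(0)|\le Cs\big(d^{-p/2}+|t|^p\big).$$
Fix $\Delta\in(0,s]$. Multiplying $h$ by $\pm\Delta/s$, we may assume that $\max(h-h(0))=\|h-h(0)\|_\infty=\Delta$.

**Step 2: Hiding its direction.** Let $u$ be uniform on the unit sphere and $f_u(x)=h(\langle u,x\rangle)\in\mathcal F_d$. For $x\in B^d$ we have $\mathbb E_u\langle u,x\rangle^{2p}\le Cd^{-p}$. Thus, for a constant $C_1$,
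$$\mathbb E_u\big(f_u(x)-h(0)\big)^2\le C_1\Delta^2d^{-p}. \tag{10}$$

Let $\mathbb P_u$ be the law of the interaction under $f_u$, and let $\mathbb P_0$ be its law under the constant reward $h(0)$. The latter does not depend on $u$. The chain rule and (10) give
$$\mathbb E_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\tfrac12C_1T\Delta^2d^{-p}.$$
Let $Z_u=\frac1{T\Delta}\sum_t(f_u(x_t)-h(0))$, which lies in $[-1,1]$. By (10), Pinsker's inequality and Jensen's inequality,
$$\mathbb E_u\mathbb E_{\mathbb P_u}Z_u\le\sqrt{C_1d^{-p}}+\sqrt{C_1T\Delta^2d^{-p}}.$$

Choose $\Delta=\min\{s,\frac14\sqrt{d^p/(C_1T)}\}$. For $d\ge C$, the right side is at most $\frac12$. The regret under $f_u$ equals $T\Delta(1-Z_u)$, so its average is at least $T\Delta/2$.

In general $s\ge cd^{-C}$, so the second term defines $\Delta$ once $T$ exceeds a fixed power of $d$. If $p$ is attained, then $s\ge c$. Both claims follow. ∎

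*Proof of Proposition 4.5.* Let $E(t)$ be a linear combination of $n$ exponentials $e^{\lambda t}$ with bounded complex frequencies. It solves a monic linear differential equation of order $n$ with bounded constant coefficients. Hence
$$\max_{|t|\le1}|E(t)|\le C\max_{0\le i<n}|E^{(i)}(0)|. \tag{11}$$

*Upper bounds.* For exponential units, apply (11) to $h'$ with $n=k$. For cosine units, apply it to $h'$ with $n=2k$.

The sigmoid equals tanh up to affine changes of input and output, so the two cases are the same. For sigmoid units, write
$$h(t)-h(0)=\frac{E(t)}{\prod_{l\le k}\big(1+e^{R(b_l+w_lt)}\big)},$$
where $E$ combines $2^k$ exponentials. The denominator is at least $1$ and has bounded derivatives. Leibniz's rule and (11) give $p\le2^k-1$.

For polynomials, Taylor's formula gives $p\le q$.

*Lower bounds.* Take zero biases and distinct $w_1,\dots,w_k\in(0,1]$. The nonconstant Taylor terms of $\exp$, $\cos$ and $\tanh$ occur in all positive degrees, all positive even degrees and all odd degrees, respectively. By invertibility of Vandermonde matrices, we can choose output weights that cancel the first $k-1$ of these terms but not the $k$-th. This gives vanishing orders $k$, $2k$ and $2k-1$. For polynomials, use $t^q$.

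A nonconstant $h$ with vanishing order $r$ forces $p\ge r$. For two sigmoid units, both bounds equal $3$. ∎

*Proof of Proposition 4.6.* Let $n_j=j!$ and $\Pi_j(t)=\prod_{i=0}^{n_j-1}(t-i/n_j)$. Choose $\epsilon_j>0$ with
$$\sum_{j\ge1}\epsilon_j\max_{z\in\mathbb C,\ |z|\le j+4}|\Pi_j(z)|\le\tfrac18.$$
Then $\sigma=\sum_j\epsilon_j\Pi_j$ is entire. Let $G(u_1,u_2)=\frac12(\sigma(4u_1)-u_2)$.

Fix $j\ge2$ and write $\sigma_j=\sum_{l<j}\epsilon_l\Pi_l=\sum_{r\le n_{j-1}}q_rt^r$. Cauchy's estimate gives $|q_r|\le4^{-r}/8$. The difference $\sigma-\sigma_j$ vanishes at $i/n_j$ for $0\le i<n_j$, and it takes a positive value $2\delta_j$ at $1$.

For each $I\subseteq\{1,\dots,m\}$ of size $n_j$, put $s_I=\mathbf 1_I/\sqrt{n_j}$ and define the action
$$x_I=\bigoplus_{r=0}^{n_{j-1}}2^{-r-1}s_I^{\otimes r}.$$
These actions lie in $B^d$ with $m^{n_{j-1}}\le d\le2m^{n_{j-1}}$. Their number is $K=\binom m{n_j}$, which is of order $d^j$ as $m\to\infty$.

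Given a target $I'$, take zero biases. Let $w_1$ equal $s_{I'}$ in the block $r=1$ and zero elsewhere, and let $w_2=\bigoplus_r2^{r+1}q_rs_{I'}^{\otimes r}$. Both have norm at most $1$. The reward at $x_I$ is
$$\tfrac a2(\sigma-\sigma_j)\big(|I\cap I'|/n_j\big)=a\,\delta_j\,\mathbf 1\{I=I'\}.$$

The class thus contains every $K$-armed instance with one mean in $[0,\delta_j]$ and all other means zero. For $T\ge K/\delta_j^2$, these instances force regret $c\sqrt{KT}$ under standard Gaussian noise (Lattimore and Szepesvári, 2020, Chapter 15). This also follows from Step 2 of the proof of Theorem 4.4, with a uniformly random target and $1/K$ in place of $C_1d^{-p}$. ∎
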